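# Limit expressions for the minimax risk and the minimax estimator of a bounded normal mean

Claude

*Autonomous unpublished manuscript*

Abbreviated title: MINIMAX LIMIT EXPRESSIONS

Key words and phrases: Multivariate normal, James-Stein estimator, bounded mean, least favourable prior.

AMS subject classification: Primary 62C20, secondary 62F10, 62F30.

## ABSTRACT

The mean of a $p$-variate normal distribution with identity covariance matrix lies in a ball of radius $m$, and is estimated under squared error loss. As $p\to\infty$, we find the amount by which the maximum risk of the James-Stein estimator exceeds the minimax risk, with a relative error that tends to zero uniformly over all radii. The expression has a transition at radii of order $p^{2/3}$. For $m^2=cp$ with $c$ fixed, we also find the limit of the exact minimax estimator and of its risk function. If $c$ is outside an explicit discrete set, then for all large $p$ the least favourable prior is carried by exactly $K(c)$ spheres. A scalar recursion gives $K(c)$, the limiting radii and the exponential orders of the weights, and $K(c)=c-\frac12\log c+O(1)$ for large $c$.

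## 1. INTRODUCTION

Casella and Hwang (1982) showed that the risk of the James-Stein estimator, divided by $p$, tends to $c/(1+c)$ when $|\theta|^2/p\to c$. The minimax risk over the ball $|\theta|^2\le cp$, divided by $p$, has the same limit (Pinsker 1980, Beran 1996). These limits do not tell us how much further improvement is possible, or which estimator achieves it. We answer the first question for balls of every radius $m$, and the second for $m^2=cp$.

Previous work covers the two ends of the range of $m$. For small $m$ the uniform prior on the boundary is least favourable (Casella and Strawderman 1981, Berry 1990). Marchand and Perron (2002) showed that this lasts until $m\approx1.151\sqrt p$ in high dimension. For fixed $p$ and $m\to\infty$, Bickel (1981) expanded the minimax risk to second order; see also Levit (1980). Estimation on a sphere is treated by Marchand (1993), Beran (1996) and, for regression, Dicker (2016). For the related problem of maximizing mutual information, Dytso, Al, Poor and Shamai (2019) found the range in which one sphere is optimal, and Dytso, Yagli, Poor and Shamai (2020) bounded the number of spheres. We know of no determination of the number or position of the least favourable spheres in high dimension once there is more than one.

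Theorem 1 joins the two ends with a single expression for the minimax risk. It shows that the boundary prior is least favourable up to an additive $o(1)$ if and only if $m=o(p^{2/3})$. Theorems 2 and 3 concern $m^2=cp$. In the limit, the minimax estimator rounds the estimate $|X|^2/p-1$ of $|\theta|^2/p$ up to one of finitely many values, and uses the Bayes rule for the corresponding sphere. Outside a discrete set of $c$, these values account for the support of the prior exactly, with one sphere each. The Marchand-Perron threshold is the first of an infinite sequence. Table 1 gives numerical values.

Let $X\sim N_p(\theta,I)$, and put
$$R(\theta,\delta)=E|\delta(X)-\theta|^2,\qquad M_p(m)=\inf_\delta\sup_{|\theta|\le m}R(\theta,\delta).$$
We use the following standard facts (see Berry 1990). There is a unique least favourable prior $\pi^*$. It is spherically symmetric and has Bayes risk $M_p(m)$. Its Bayes rule $\delta^*$ is minimax, and $R(\theta,\delta^*)=M_p(m)$ on the support of $\pi^*$.

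Let $B_p(m)$ be the Bayes risk of the uniform prior on $|\theta|=m$. At $|\theta|=r$, the estimator $\delta^{js}(X)=\{1-(p-2)/|X|^2\}X$ has risk
$$R_{js}(r)=p-(p-2)^2E|X|^{-2}.$$
If $\chi^2_\nu(v)$ is a non-central chi-square variable with $\nu$ degrees of freedom and mean $\nu+v$, integration by parts gives the familiar identity
$$\frac{d}{dv}Eh[\chi^2_\nu(v)]=Eh'[\chi^2_{\nu+2}(v)].\tag{1.1}$$
In particular $R_{js}$ is increasing, so its maximum on the ball is $R_{js}(m)$.

Throughout, $p\ge8$, $Z$ is standard normal, and $\Rightarrow$ denotes convergence in law. The letters $C$ and $\kappa$ denote positive constants that do not depend on $p$.

We first record the behaviour of a ratio of modified Bessel functions. Inequalities of this kind go back to Amos (1974). Put
$$A(z)=\frac{I_{p/2}(z)}{I_{p/2-1}(z)},\qquad \beta_p(w)=\frac{A(p\sqrt w)}{\sqrt w},\qquad \beta(w)=\frac{2}{1+\sqrt{1+4w}}.$$

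**LEMMA 1:** For $w\ge0$,
$$\beta(w)\le\beta_p(w)\le\frac{p}{p-2}\,\beta(w).$$
Each derivative of $\beta_p$ is bounded on $[0,\infty)$ uniformly in $p$, and converges to that of $\beta$ uniformly on compact sets. The function $w\beta_p(w)$ is increasing.

Proof: Let $j_1<j_2<\cdots$ be the positive zeros of $J_{p/2-1}$. Then $j_1>p/2-1$ and $A(z)=\sum_i 2z/(z^2+j_i^2)$ (Watson 1944, Chapter 15). Hence
$$\beta_p(w)=\sum_i\frac{2p}{j_i^2+p^2w},\qquad \beta_p(0)=1.$$
This gives the last assertion, and $0\le-w\beta_p'\le\beta_p$. The equation $A'=1-A^2-(p-1)A/z$ becomes
$$w\beta_p^2+\beta_p+2w\beta_p'/p=1.$$
Comparing it with $w\beta^2+\beta=1$ gives both inequalities. The series also shows that $\beta_p$ is analytic and bounded by 2 on $\operatorname{Re}w>-1/16$. Cauchy's estimates and Vitali's theorem give the rest. Q.E.D.

## 2. THE IMPROVEMENT OVER THE JAMES-STEIN ESTIMATOR

The limit expression involves a one-dimensional problem. The Fisher information of a real random variable $V$ is
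$$I(V)=\sup_{\varphi\in C_c^\infty(\mathbb R)}E[2\varphi'(V)-\varphi(V)^2].$$
When finite, it equals $\int f'^2/f$, where $f$ is the density of $V$. It is convex and weakly lower semicontinuous in the law of $V$, and strictly convex among positive densities with finite information (Huber 1981, Chapter 4). For $a>0$ and $\tau\ge0$ define
$$\Lambda(a)=\inf_U\{I(U+Z)+aEU\},\qquad \Psi(\tau)=\inf_U\{I(U+\tau Z)+EU\},$$
where $U\ge0$ is independent of $Z$. By scaling, $\Lambda(a)=a^{2/3}\Psi(a^{1/3})$. This is a one-sided Lagrangian form of the moment-constrained problem of Feldman (1991) and Donoho and Johnstone (1994). Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**LEMMA 2:** The function $\Psi$ is positive and continuous on $[0,\infty)$. Its infimum is attained by a unique law $F_\tau$, and is approached by bounded $U$. We have $\Psi(0)=4^{1/3}\zeta$, and $F_0$ has density proportional to $\mathrm{Ai}^2(4^{-1/3}u-\zeta)$ on $u>0$. The function $\Lambda$ is nondecreasing, $\Lambda(a)<1$, and $\Lambda(a)\to1$ as $a\to\infty$.

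Proof: A bound on $EU$ gives tightness. Hence the infimum is attained, and $\Psi$ is positive and lower semicontinuous.

For $\tau>0$, $I(U+\tau Z)$ is jointly continuous in $\tau$ and the law of $U$. Indeed, if $\phi_\tau$ is the density of $\tau Z$, then $f'(x)^2/f(x)\le\tau^{-4}E[(x-U)^2\phi_\tau(x-U)]$. Both sides are continuous in $\tau$ and the law of $U$, and the right side has integral $\tau^{-2}$, so generalized dominated convergence applies. This gives upper semicontinuity of $\Psi$ and approximation by bounded $U$. Strict convexity gives uniqueness.

Upper semicontinuity at $0$ follows from $I(U+\tau Z)\le I(U)$. Writing the density of $U$ as a square shows that $\Psi(0)$ is the lowest Dirichlet eigenvalue of $-4\,d^2/du^2+u$ on $(0,\infty)$. This eigenvalue is simple, with eigenfunction $\mathrm{Ai}(4^{-1/3}u-\zeta)$, and is approached by compactly supported trial functions.

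Next let $U=L>a$ with probability $\epsilon$, and $U=0$ otherwise. As $\epsilon\to0$,
$$I(U+Z)=1-E\operatorname{Var}(U\mid U+Z)=1-\epsilon L^2+O(\epsilon^2),$$
so $\Lambda(a)<1$. As $a\to\infty$ the minimizers for $\Lambda(a)$ tend to zero in probability, and lower semicontinuity gives $\Lambda(a)\to I(Z)=1$. Q.E.D.

**THEOREM 1:** Let $a=2p^2/(p+m^2)^{3/2}$. As $p\to\infty$, uniformly in $m>0$,
$$R_{js}(m)-M_p(m)=\{1+o(1)\}\,\frac{2(p+m^2)}{p+2m^2}\,\Lambda(a),\tag{2.1}$$
and
$$M_p(m)-B_p(m)=1-\Lambda(a)+o(1).\tag{2.2}$$
If $a^{1/3}\to\tau_0<\infty$, then under $\pi^*$ the law of $a^{1/3}(m-|\theta|)$ converges to $F_{\tau_0}$.

Proof: Write $G=R_{js}(m)-M_p(m)$, $T=|X|$ and $r=|\theta|$. Put
$$\mu(r)=(p+2+r^2)^{1/2},\qquad \mu=\mu(m),\qquad u=\mu-\mu(r).$$

*An exact formula.* For $\psi\in C_c^\infty(0,\infty)$, Stein's (1981) identity shows that $\delta^{js}-\psi(T)X/T$ has risk
$$R_{js}(r)-E[2\psi'(T)+2\psi(T)/T-\psi(T)^2].$$
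The Bayes rule for a spherically symmetric prior $\pi$ on the ball has this form, with $\psi$ square integrable under the marginal law of $T$. Test functions are dense in that $L^2$ space. The Bayes risk is therefore $E_\pi R_{js}(r)-\mathcal J(\pi)$, where
$$\mathcal J(\pi)=\sup_\psi E_\pi[2\psi'(T)+2\psi(T)/T-\psi(T)^2].$$
This is a form of Brown's (1971) identity. With $D(r)=R_{js}(m)-R_{js}(r)$, it gives
$$G=\min_\pi\{\mathcal J(\pi)+E_\pi D(r)\},\tag{2.3}$$
and $\pi^*$ attains the minimum. As in Bickel (1981), we identify the limit of a variational problem by upper and lower bounds.

*The term $D$.* Uniformly in $r$, $T/\mu(r)\to1$ in probability. Each fixed moment of $\mu(r)/T$ is bounded uniformly in $r$ for large $p$, as follows by integrating
$$Ee^{-vT^2}=(1+2v)^{-p/2}\exp\{-vr^2/(1+2v)\}$$
against powers of $v$. The same holds with $p+2$ degrees of freedom. By (1.1),
$$\frac{dR_{js}}{d(r^2)}=(p-2)^2E[\chi^2_{p+2}(r^2)]^{-2}=\{1+o(1)\}\frac{p^2}{\mu(r)^4}$$
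uniformly in $r$. Thus $D(r)=\{1+o(1)\}p^2\{(\mu-u)^{-2}-\mu^{-2}\}$, and
$$D(r)\ge\{1+o(1)\}au\ \text{ for all }r\le m,\qquad D(r)=\{1+o(1)\}au\ \text{ if }u=o(\mu).\tag{2.4}$$

*A lower bound on $\mathcal J$.* Suppose that $\tau\mu\to\infty$ and that $\tau(\mu-T)\Rightarrow V$ under a sequence of priors $\pi$. For a fixed test function $\varphi$, take $\psi(T)=-\tau\varphi\{\tau(\mu-T)\}$. Then $\psi/T=O(\tau/\mu)=o(\tau^2)$. Passing to the limit and taking the supremum over $\varphi$ gives
$$\liminf\tau^{-2}\mathcal J(\pi)\ge I(V).\tag{2.5}$$
To apply this, write $T^2-\mu(r)^2=2rZ_1+\sum_{i\le p}Z_i^2-p-2$ with independent standard normal $Z_i$. By the central limit theorem, along any sequence of radii,
$$\mu(r)-T\Rightarrow N\Big(0,\frac{1+\omega^2}{2}\Big)\quad\text{if } \frac r{\mu(r)}\to\omega.\tag{2.6}$$

*An upper bound on $\mathcal J$.* Only the law of $T$ enters $\mathcal J$, so we may take $X=(r+Z_1,Z_2,\dots,Z_p)$ with $r$ random. Let $W=\sum_{i\ge2}Z_i^2$. Let $q$ be minus the logarithmic derivative of the density of $X_1$, evaluated at $X_1$, so that $Eq^2=I(X_1)$.

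For a constant $\alpha$, the vector field $\alpha e_1+(1-\alpha X_1/T)X/T$ has radial component 1 and divergence $(1-\alpha X_1/T)(p-1)/T$. Multiplying it by $\psi(T)$ and integrating by parts gives $E[\psi'(T)+\psi(T)/T]=E[\psi(T)\Xi]$, where
$$\Xi=\Big\{\alpha+\Big(1-\frac{\alpha X_1}{T}\Big)\frac{X_1}{T}\Big\}q+\Big(1-\frac{\alpha X_1}{T}\Big)\frac{W-p+1}{T}+\frac1T.$$
Consequently
$$\mathcal J(\pi)\le E\Xi^2.\tag{2.7}$$

*The limits.* To prove uniformity it suffices to treat sequences $m=m_p$ along which $m/\mu\to\omega\in[0,1]$ and $a$ converges in $[0,\infty]$. The fraction in (2.1) then tends to $2/(1+\omega^2)$.

First let $\pi$ be the boundary prior, so that $q=Z_1$, and take $\alpha=\omega/(1+\omega^2)$. Then $X_1/T\to\omega$ in probability, and $(W-p+1)/T$ is asymptotically $N(0,2-2\omega^2)$ and independent of $Z_1$. The fourth moment of $\Xi$ is bounded. Hence
$$E\Xi^2\to\frac{4\omega^2+2(1-\omega^2)}{(1+\omega^2)^2}=\frac2{1+\omega^2}.$$
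Equations (2.5) and (2.6), with $\tau=1$, give the same lower bound. Thus
$$R_{js}(m)-B_p(m)\to2/(1+\omega^2).\tag{2.8}$$

Suppose that $a\to\infty$. By (2.8), $\limsup G\le2/(1+\omega^2)$. Then (2.3) and (2.4) imply $E_{\pi^*}u\to0$, so $r/\mu(r)\to\omega$ in probability under $\pi^*$. Now (2.5) and (2.6) give $\liminf G\ge2/(1+\omega^2)$. Since $\Lambda(a)\to1$, this proves (2.1) in this case.

Suppose instead that $\tau=a^{1/3}\to\tau_0<\infty$. Since $\tau\mu\ge(2p^2)^{1/3}$, we have $\omega=1$ and $\sqrt p/\mu=o(\tau)$. Fix a bounded $U\ge0$ with $I(U+\tau_0Z)<\infty$, and use the prior $r=m-U/\tau$. By (2.7) with $\alpha=0$,
$$\mathcal J(\pi)^{1/2}\le I(X_1)^{1/2}+O(\sqrt p/\mu)=\tau\{I(U+\tau Z)^{1/2}+o(1)\}.$$
Also $E_\pi D\le\{1+o(1)\}\tau^2EU$, because $u\le m-r$. Taking the infimum over $U$ gives $\limsup\tau^{-2}G\le\Psi(\tau_0)$.

It follows from (2.3) and (2.4) that $E_{\pi^*}(\tau u)$ is bounded. Consider any subsequence along which $\tau u\Rightarrow U^*$ under $\pi^*$. Then $u/\mu\to0$ in probability, and (2.6), applied conditionally on $r$, gives $\tau(\mu-T)\Rightarrow U^*+\tau_0Z$ with independent summands. By (2.3)-(2.5) and Fatou's lemma,
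$$\liminf\tau^{-2}G\ge I(U^*+\tau_0Z)+EU^*\ge\Psi(\tau_0).$$
Thus $\tau^{-2}G\to\Psi(\tau_0)$, which is (2.1), and $U^*$ has law $F_{\tau_0}$. Since $\tau(m-r)-\tau u\to0$ in probability, the assertion about $\pi^*$ follows.

Finally, subtract (2.1) from (2.8). In each case either $\Lambda(a)\to1$ or $\omega=1$, so (2.2) results. Q.E.D.

Written out, the largest possible reduction in the maximum risk of the James-Stein estimator is
$$R_{js}(m)-M_p(m)\sim\begin{cases}2(1+c)/(1+2c),& m^2/p\to c\in[0,\infty),\\[2pt] 1,& p^{1/2}\ll m\ll p^{2/3},\\[2pt] \Lambda(2/v^3),& m/p^{2/3}\to v\in(0,\infty),\\[2pt] 2^{4/3}\zeta\,p^{4/3}/m^2,& m\gg p^{2/3}.\end{cases}$$
The last line agrees with Bickel's fixed-$p$ expansion $M_p(m)=p-4j_1^2/m^2+o(m^{-2})$, because $4j_1^2-(p-2)^2\sim2^{4/3}\zeta p^{4/3}$. By (2.2) and Lemma 2, $M_p(m)-B_p(m)\to0$ if and only if $m=o(p^{2/3})$.

## 3. THE MINIMAX ESTIMATOR

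From now on $m^2=cp$ with $c>0$ fixed, and constants may depend on $c$. Put $n=1+c$, $\lambda=c/n$, and
$$H(x)=(x-1)^2-\frac{n}{n+x},\qquad x\ge0.$$
The function $H$ is strictly convex, with $H(0)=0$ and $H(1)<0$. For each $v\ge0$, therefore, $H(x)=v$ has exactly one positive root. This root exceeds 1, and $H'>0$ there. Define
$$x_0=0,\qquad H(x_{k+1})=x_k^2\quad(x_{k+1}>0),\qquad c_k=c-\frac{x_k^2}{n}.\tag{3.1}$$
Then $x_{k+1}>x_k+1$ and $c=c_0>c_1>\cdots$. Let $K=K(c)$ be the number of positive $c_k$.

**LEMMA 3:** There are numbers $0<\gamma_1<\gamma_2<\cdots$, tending to infinity, such that $c_k$ has the sign of $c-\gamma_k$ for each $k\ge1$. The first is the real root of $\gamma^3=\gamma+1$. As $c\to\infty$,
$$K(c)=c-\tfrac12\log c+O(1).$$

Proof: With $\epsilon=1/n$ and $\eta_k=x_k/n$, the recursion is
$$\eta_{k+1}=\epsilon+\{\eta_k^2+\epsilon^2/(1+\eta_{k+1})\}^{1/2}.$$
By induction, for $k\ge1$, $\eta_k$ is continuous and strictly increasing in $\epsilon$, and $k\epsilon<\eta_k<2k\epsilon$. Since $c_k=n(1-\epsilon-\eta_k^2)$, the first assertion follows. The conditions $c_1=0$ and $H(x_1)=0$ give $\eta_1^2=c/n$ and $\eta_1+\eta_1^2=c$, and hence $c^3=c+1$.

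Next,
$$x_{k+1}-x_k-1=\frac{n/(n+x_{k+1})}{x_k+x_{k+1}-1}.$$
For $k\ge1$ this is at most $1/(2k)$, so $x_k=k+O\{\log(k+1)\}$. Substituting this back shows that the right side is $1/(2k)+O\{1/n+k^{-2}\log(k+1)\}$. Hence $x_k=k+\frac12\log k+O(1)$ uniformly for $1\le k\le n+1$. Finally, $c_k>0$ if and only if $x_k<\sqrt{c(1+c)}$. Q.E.D.

We now connect (3.1) with risk. Let $Y=|X|^2/p$, and label a sphere by $s=|\theta|^2/p$. Averaging the normal density over the sphere shows that its Bayes rule is
$$\delta_s(X)=b_p(s,Y)X,\qquad b_p(s,y)=s\beta_p(sy).$$
It also shows that the density of $Y$ is
$$f_s(y)=f_0(y)e^{pL_p(s,y)},\qquad L_p(s,y)=-\frac s2+\frac12\int_0^{sy}\beta_p(w)\,dw.\tag{3.2}$$
Let $b$ and $L$ be the corresponding expressions with $\beta$ in place of $\beta_p$. Note that $\partial_yL_p=b_p/2$. By Lemma 1, $b_p$ increases in $s$, and $\partial_sb_p\ge\kappa$ on $[0,c]\times[0,c+2]$ for large $p$.

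At $|\theta|^2=tp$, the risk of an estimator $g(Y)X$, divided by $p$, is
$$t-E_t[Yb_p(t,Y)^2]+E_t[Y\{g(Y)-b_p(t,Y)\}^2].\tag{3.3}$$
Write $\rho_p(t,s)$ for this quantity when the estimator is $\delta_s$. By Lemma 1, (1.1) and the law of large numbers, $\rho_p$ converges with all its derivatives, uniformly on compact sets, to
$$\rho(t,s)=\frac{t+\{e(t,s)-t\}^2}{1+t},\qquad e(t,s)=\frac{\sqrt{1+4s(1+t)}-1}{2}.\tag{3.4}$$
Here $e$ increases in $s$, and $e(t,t)=t$. In particular $B_p(m)/p\to\lambda$. Also $M_p(m)/p\to\lambda$, by (2.2).

For $0\le t<c$ let $\eta=\eta(t)=\{(c-t)/n\}^{1/2}$. Then
$$\rho(t,s)-\lambda=\frac{\{e(t,s)-t\}^2-\eta^2}{1+t}.$$
For $s\ge t$ this has the sign of $s-S(t)$, where
$$S(t)=\frac{(t+\eta)(t+\eta+1)}{1+t}>t.$$
Using $1+t=n(1-\eta^2)$, we obtain
$$n\{c-S(t)\}=H\{n\eta(t)\}.\tag{3.5}$$
Three consequences will be needed.

(a) For $0\le t<c$, $S(t)-c_k$ has the sign of $t-c_{k+1}$.

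(b) If $0\le t<c$ and $S(t)\le c$, then $n\eta\{S(t)\}\le n\eta(t)-1$, where $\eta(c)=0$.

(c) For $1\le k<K$, $\partial_t\rho(c_k,c_{k-1})<0$.

The first two follow from the properties of $H$. For the third, differentiate $\rho\{t,S(t)\}=\lambda$, and use $\partial_s\rho>0$ for $s>t$ and $S'(c_k)>0$.

**THEOREM 2:** Let $m^2=cp$, with $c>0$ fixed. Suppose that $|\theta|^2/p\to t$, where $\max(c_{k+1},0)<t<c_k$ and $0\le k<K(c)$. Then
$$\frac1pE_\theta|\delta^*(X)-\delta_{c_k}(X)|^2\to0\qquad\text{and}\qquad\frac{R(\theta,\delta^*)}{R(\theta,X)}\to\rho(t,c_k).$$

Proof: Regard $\pi^*$ as a distribution of $s$, with support $\Sigma_p\subset[0,c]$. Then
$$\delta^*(X)=b^*(Y)X,\qquad b^*(y)=E[b_p(s,y)\mid Y=y]\in[0,c].$$
Let $\rho_p^*(t)$ be its risk divided by $p$, and put $\sigma_p(y)=E[s\mid Y=y]$. By (3.2), the posterior is stochastically increasing in $y$, and on $[0,c+2]$
$$\sigma_p'(y)=\frac p2\operatorname{Cov}\{s,b_p(s,y)\mid y\}\ge\kappa p\operatorname{Var}(s\mid y).$$
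Hence $\int_0^{c+2}\operatorname{Var}(s\mid y)\,dy=O(1/p)$.

From any subsequence we can choose another along which $\sigma_p$ converges pointwise to a nondecreasing function $\sigma$, the posterior variance tends to zero for almost every $y$, and $\Sigma_p$ converges in the Hausdorff metric to a compact set $\Sigma$. For almost every $y$ the posterior then tends to the point mass at $\sigma(y)$.

Write $\sigma_-(t)$ and $\sigma_+(t)$ for the left and right limits of $\sigma$ at $y=1+t$. Both belong to $\Sigma$. By stochastic monotonicity, if $y_p\to1+t$, the posterior at $y_p$ concentrates on every neighbourhood of $[\sigma_-(t),\sigma_+(t)]$. Since $Y\to1+t$ in probability when $t_p\to t$, (3.3) gives
$$\limsup\rho_p^*(t_p)\le\max[\rho\{t,\sigma_-(t)\},\ \rho\{t,\sigma_+(t)\}].\tag{3.6}$$
If $\sigma_-(t)=\sigma_+(t)$, then $\rho_p^*(t_p)$ converges to the right side.

Minimaxity gives $\limsup\rho_p^*(t)\le\lambda$. Applying this at continuity points and taking limits from the right,
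$$\sigma_+(t)\le S(t),\qquad 0\le t<c.\tag{3.7}$$

Now let $t\in\Sigma$ with $t<c$. There are $t_p\in\Sigma_p$ tending to $t$, and $\rho_p^*(t_p)=M_p(m)/p\to\lambda$. By (3.6), (3.7) and the monotonicity of $\rho(t,\cdot)$ on each side of $t$, either
$$\sigma_+(t)=S(t),\tag{3.8}$$
or
$$\sigma_-(t)<t\quad\text{and}\quad\rho\{t,\sigma_-(t)\}\ge\lambda.\tag{3.9}$$

We show that (3.9) cannot occur. Suppose it holds at $t_0$, and put $t_1=\sigma_-(t_0)$. Then $t_1\in\Sigma$, $t_1<t_0$, and
$$\sigma_+(t_1)\le\sigma_-(t_0)=t_1<S(t_1).$$
So (3.8) fails at $t_1$, and (3.9) holds there. Repeating the argument gives a decreasing sequence $t_j\to t_\infty<c$ with $\rho(t_j,t_{j+1})\ge\lambda$. In the limit $t_\infty/(1+t_\infty)\ge\lambda$, a contradiction.

Thus (3.8) holds throughout $\Sigma\setminus\{c\}$, and $S$ maps this set into $\Sigma$. By (b), iteration of $S$ from any point of $\Sigma$ reaches $c$ in finitely many steps. By (a), it follows that $\Sigma=\{c_0,\dots,c_j\}$ for some $j$. If $c_{j+1}>0$, then (a) and (3.7) give $\sigma_+(0)\le S(0)<c_j$, although $\sigma_+(0)\in\Sigma$. Hence
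$$\Sigma=\{c_0,\dots,c_{K-1}\},\quad\text{with the possible addition of }0\text{ if }c_K=0.\tag{3.10}$$

Finally let $\max(c_{k+1},0)<t<c_k$. We have $\sigma_+(t)\le c_k$. This is trivial for $k=0$, and otherwise follows from (3.10) and $\sigma_+(t)\le S(t)<c_{k-1}$. We also have $\sigma_-(t)\ge c_k$, because either $c_k=\min\Sigma$, or $c_{k+1}\in\Sigma$ and $\sigma_+(c_{k+1})=c_k$ by (3.8).

So the posterior at $y_p\to1+t$ concentrates at $c_k$, whichever subsequence was chosen. Both assertions follow. Q.E.D.

The limiting risk ratio of the minimax estimator is discontinuous when $K\ge2$. At each of $c_1,\dots,c_{K-1}$ it jumps from $c_k/(1+c_k)$ on the left to $c/(1+c)$ on the right. By (3.4), at every other $t\in(0,c)$ it is strictly larger than the James-Stein limit $t/(1+t)$. Thus, in this regime, exact minimaxity lowers the maximum risk by a bounded amount, while raising the risk by a multiple of $p$ at all but finitely many values of $t$.

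## 4. THE LEAST FAVOURABLE PRIOR

Equation (3.10) leaves open the possibility that several spheres approach the same $c_k$. We exclude this by examining the second derivative of the risk. With $\eta_k=x_k/n$, put
$$w_k=\frac12\left\{\log\Big(1+\frac{\eta_k}{1+c_k}\Big)-\frac{\eta_k(1-\eta_k)}{1+c_k}\right\},\qquad1\le k<K.$$

**THEOREM 3:** Let $m^2=cp$, where $c>0$ is fixed and $c\notin\{\gamma_1,\gamma_2,\dots\}$. For all sufficiently large $p$, the support of $\pi^*$ consists of exactly $K=K(c)$ spheres. Their radii $m=r_0>\dots>r_{K-1}$ and probabilities $\pi_0,\dots,\pi_{K-1}$ satisfy
$$\frac{r_k^2}{p}\to c_k,\qquad\frac1p\log\pi_k\to-\sum_{j=1}^kw_j,$$
and every $w_j$ is positive. If $K\ge2$, then
$$M_p(m)-B_p(m)=\exp\{-pw_1+o(p)\}.$$

Proof: By (3.10), for large $p$ the set $\Sigma_p$ is the union of nonempty compact clusters $\mathcal C_0,\dots,\mathcal C_{K-1}$, with $\mathcal C_k\to\{c_k\}$. Call a quantity *negligible* if it is $O(e^{-\kappa p})$.

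For $k\ge1$, let $\Omega_k(y)$ be the posterior odds of $\mathcal C_k$ against $\mathcal C_{k-1}$. The clusters are separated, so (3.2) gives
$$(\log\Omega_k)'(y)\le-\kappa p,\qquad0\le y\le c+2.\tag{4.1}$$
By the proof of Theorem 2, $\Omega_k$ tends to infinity just to the left of $1+c_k$, and to zero just to the right. Hence $\Omega_k(y_k)=1$ at a point $y_k\to1+c_k$. By (4.1), on a small fixed interval about $1+c_k$ the posterior probability outside $\mathcal C_{k-1}\cup\mathcal C_k$ is negligible. Near $1+c$, the posterior probability outside $\mathcal C_0$ is negligible.

We will also use the following localization. Suppose two uniformly bounded factors $g$ in (3.3) differ negligibly on a fixed neighbourhood of $1+t_0$. Then the two risks, and their first two derivatives in $t$, differ negligibly for $t$ near $t_0$. Indeed, differentiation under the integral introduces only factors bounded by polynomials in $p$ and $y$, and the chi-square tails outside that neighbourhood are exponentially small.

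*The outer cluster.* Let $s=\min\mathcal C_0$ and $d=c-s$, so that $d\to0$. Near $y=1+c$, $|b^*(y)-b_p(s,y)|$ is at most $Cd$ plus a negligible term. By (3.3),
$$\rho_p(c,c)\le M_p(m)/p=\rho_p^*(s)\le\rho_p(s,s)+Cd^2+O(e^{-\kappa p}).$$
The derivative of $\rho_p(t,t)$ converges uniformly to $(1+t)^{-2}$, so $\rho_p(c,c)-\rho_p(s,s)\ge\kappa d$. It follows that $d$ is negligible.

By localization, $(\rho_p^*)'(t)=\partial_t\rho_p(t,c)+o(1)$ near $c$. Since $\partial_t\rho(c,c)=(1+c)^{-2}>0$, the risk is strictly increasing there. Support points maximize the risk on $[0,c]$, so $\mathcal C_0=\{c\}$.

*The inner clusters.* Suppose inductively that $\mathcal C_{k-1}=\{s'\}$, where $s'\to c_{k-1}$. Let $\mathcal V$ be a small fixed interval about $1+c_k$. Let $\tilde b(y)$ be the posterior mean of $b_p(s,y)$ conditional on $s\in\mathcal C_{k-1}\cup\mathcal C_k$.

Apply localization to $b^*$ and the factor that equals $\tilde b$ on $\mathcal V$ and $b_p(s',\cdot)$ elsewhere. For $t$ near $c_k$, up to an error that is negligible together with two derivatives,
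$$\rho_p^*(t)=\rho_p(t,s')-Q(t),\qquad Q(t)=\int_{\mathcal V}h(t,y)f_t(y)\,dy,\tag{4.2}$$
where
$$h(t,y)=y\{b_p(s',y)-\tilde b(y)\}\{b_p(s',y)+\tilde b(y)-2b_p(t,y)\}.$$

Put $\varpi=\Omega_k/(1+\Omega_k)$ and $\Delta(y)=b(c_{k-1},y)-b(c_k,y)>0$. When $t=t_p\to c_k$, the two factors in braces are $\varpi\{\Delta+o(1)\}$ and $(2-\varpi)\Delta+o(1)$, uniformly on $\mathcal V$. Therefore
$$\kappa\varpi\le h\le C\varpi,\qquad|\partial_th|+|\partial_t^2h|\le Ch.\tag{4.3}$$

At $t=\min\mathcal C_k$, both $\rho_p^*(t)$ and $\rho_p(t,s')$ tend to $\lambda$, so $Q(t)\to0$. Since $\varpi\ge\frac12$ for $y\le y_k$, (4.3) implies $P_t(Y\le y_k)\to0$. By the central limit theorem,
$$\sqrt p\,(1+\min\mathcal C_k-y_k)\to\infty.\tag{4.4}$$

Suppose that $\mathcal C_k$ has two points for infinitely many $p$. Both maximize $\rho_p^*$, so between them lies a local minimum $t=t_p\to c_k$. At this point
$$(\rho_p^*)'(t)=0,\qquad(\rho_p^*)''(t)\ge0.\tag{4.5}$$
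All quantities below are evaluated at this $t$. Put
$$\xi(y)=\partial_t\log f_t(y)=\frac p2\{y\beta_p(ty)-1\},\qquad N=\int_{\mathcal V}h\,\xi^2f_t\,dy.$$
By Lemma 1, $y\beta_p(ty)=1+O(1/p)$ at $y=1+t$, and its derivative in $y$ is bounded away from zero on $\mathcal V$. Hence, on $\mathcal V$,
$$\kappa p|y-1-t|-C\le|\xi(y)|\le Cp,\qquad|\partial_t\xi(y)|\le Cp.\tag{4.6}$$

By (4.2), (4.5) and (c), $Q'$ has a nonzero limit. Using (4.3) and the Cauchy-Schwarz inequality,
$$\kappa\le|Q'|\le(QN)^{1/2}+CQ.\tag{4.7}$$
Since $N\le Cp^2Q$, this implies $Q\ge\kappa/p$.

Fix $v>0$. By (4.4), for large $p$ every $y$ with $|y-1-t|\le v/\sqrt p$ satisfies $y-y_k\ge1/\sqrt p$. By (4.1) and (4.3), these $y$ contribute at most $Ce^{-\kappa\sqrt p}=o(Q)$ to $Q$. On the rest of $\mathcal V$, (4.6) gives $\xi^2\ge\kappa v^2p$ for large $p$. As $v$ is arbitrary,
$$pQ=o(N).$$
Together with (4.7), this forces $N\to\infty$. Finally,
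$$Q''=\int_{\mathcal V}\{h\xi^2+h\,\partial_t\xi+2\xi\,\partial_th+\partial_t^2h\}f_t\,dy\ \ge\ N-CpQ-C(QN)^{1/2}\to\infty.$$
Since $\partial_t^2\rho_p$ is bounded, (4.2) gives $(\rho_p^*)''(t)\to-\infty$. This contradicts (4.5). Hence $\mathcal C_k$ is a single point for large $p$, and the induction is complete.

*The weights.* The equation $\Omega_k(y_k)=1$ and (3.2) give
$$\frac1p\log\frac{\pi_{k-1}}{\pi_k}\to L(c_k,1+c_k)-L(c_{k-1},1+c_k).\tag{4.8}$$
This limit is positive, because $L(s,1+t)$ is strictly concave in $s$ with its maximum at $s=t$. Integration gives
$$2L(s,1+t)=-s+2e(t,s)-\log\{1+e(t,s)\}.$$
Substituting $e(c_k,c_{k-1})=c_k+\eta_k$ and $c_{k-1}=S(c_k)$ shows that the limit in (4.8) is $w_k$. It follows that $\pi_0\to1$, and the stated limits for the weights hold.

*The minimax risk.* Let $K\ge2$. The risk of $\delta_c$ is $B_p(m)$ on the boundary and at most $4m^2$ inside. Averaging it under $\pi^*$ gives
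$$M_p(m)-B_p(m)\le4m^2(1-\pi_0)=\exp\{-pw_1+o(p)\}.$$
For the reverse bound, let $\mathcal E$ be the event $y_1-p^{-1/2}\le Y\le y_1$. On $\mathcal E$, the posterior probability of the inner spheres is at least $\frac12$. Since the boundary belongs to the support of $\pi^*$, (3.3) gives
$$M_p(m)-B_p(m)=pE_c[Y\{b^*(Y)-b_p(c,Y)\}^2]\ge\kappa pP_c(\mathcal E).$$
The probability of $\mathcal E$ under $t=y_1-1$ is bounded away from zero, by the central limit theorem. On $\mathcal E$, (3.2) gives $f_c/f_{y_1-1}=\exp\{-pw_1+o(p)\}$. This proves the reverse bound. Q.E.D.

The first threshold, $\sqrt{\gamma_1}=1.15096\ldots$, is that of Marchand and Perron (2002). Theorem 3 does not count the spheres when $c=\gamma_k$, or when $m^2/p\to\infty$ with $p$. Theorem 1 still applies in both cases, and Theorem 2 applies in the first.

## REFERENCES

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28, 239-251.

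Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics* (E. Brunner and M. Denker, eds.), 91-110. VSP, Utrecht.

Berry, J. C. (1990). Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.*, 35, 130-139.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1301-1309.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42, 855-903.

Casella, G. and Hwang, J. T. (1982). Limit expressions for the risk of James-Stein estimators. *Canad. J. Statist.*, 10, 305-309.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.*, 9, 870-878.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1-37.

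Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99, 277-303.

Dytso, A., Al, M., Poor, H. V. and Shamai, S. (2019). On the capacity of the peak power constrained vector Gaussian channel: an estimation theoretic perspective. *IEEE Trans. Inform. Theory*, 65, 3907-3921.

Dytso, A., Yagli, S., Poor, H. V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory*, 66, 2006-2022.

Feldman, I. (1991). Constrained minimax estimation of the mean of the normal distribution with known variance. *Ann. Statist.*, 19, 2259-2265.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25, 552-568.

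Marchand, É. (1993). Estimation of a multivariate mean with constraints on the norm. *Canad. J. Statist.*, 21, 359-366.

Marchand, É. and Perron, F. (2002). On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.*, 58, 327-333.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16, 120-133.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135-1151.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

**TABLE 1:** The least favourable prior for $m^2=cp$ as $p\to\infty$, computed from (3.1). The first five thresholds $\gamma_k$ are 1.325, 2.498, 3.620, 4.717 and 5.796.

| $c$ | $K(c)$ | Limits of $r_k^2/p$ | $w_1$ | $\lim\{R_{js}(m)-M_p(m)\}$ |
|---|---|---|---|---|
| 1 | 1 | 1 | none | 1.333 |
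| 2 | 2 | 2, .930 | .0724 | 1.200 |
| 3 | 3 | 3, 2.164, .781 | .0283 | 1.143 |
| 4 | 4 | 4, 3.312, 2.182, .630 | .0142 | 1.111 |
| 5 | 5 | 5, 4.415, 3.457, 2.146, .489 | .0082 | 1.091 |
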